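\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\re}{{\rm Re}\,}
\newcommand{\im}{{\rm Im}\,}
\newcommand{\tr}{{\rm tr}\,}
\newcommand{\iu}{\mathrm{i}}
\def\qed{{\hfill{\vrule height5pt width3pt depth0pt}\medskip}}

\begin{document}
\begin{center}
{\Large \bf How sharp is the block logarithmic norm estimate for
stable linear differential inclusions?}

\vskip 0.5cm
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine, up to a factor $10$, the worst-case overestimation in
the block estimate of Kapela and Zgliczy\'nski, used as a
time-independent bound for stable linear differential inclusions in
$\R^n$. Constant linear coordinates, auxiliary variables, blocks and
norms may be chosen freely. With any prescribed number of blocks the
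worst-case factor is at least $n/2$, and with $O(n)$ blocks it is at
most $5n$. With fewer than $n$ blocks it is infinite. With $n$ blocks
it is polynomial in $n$, even without auxiliary variables.
\end{abstract}

\section{Introduction}

The aim of this paper is to find out how much accuracy can be
extracted from the inequality of Kapela and Zgliczy\'nski
\cite[Lemma 8, Theorem 9]{KZ} for perturbations of ODEs. That
inequality splits the phase space into normed blocks. It replaces the
Jacobian by a comparison matrix $J$, which has logarithmic norms on
the diagonal and operator norms elsewhere. One block gives the
classical logarithmic norm estimate, and one-dimensional blocks give
the component-wise estimate. These two extreme cases are compared in
\cite[Section 8]{KZ}. We ask what the best possible choice achieves.

We consider the linear inclusion
\begin{equation}
  x' \in Ax + W, \qquad x(0)=0, \label{eq:incl}
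\end{equation}
where $x\in\R^n$ and $W=-W$ is compact, convex and has a nonempty
interior. Unless stated otherwise $A$ is stable, that is, its
eigenvalues have negative real parts. The Jacobian is known exactly,
so all overestimation comes from the inequality itself. Before
applying it we allow any constant linear change of coordinates and
any finite set of auxiliary variables governed by linear equations.

Let $L(n,m)$ be the factor by which the best time-independent
enclosure with $m$ blocks exceeds the reachable set, for the worst
$A$ and $W$ (see Definition~\ref{def:L}). We prove that, for an
absolute constant $K$,
\begin{align*}
 L(n,m)&=\infty && \mbox{for $m<n$}
   && \mbox{(Theorem~\ref{thm:few})},\\
 L(n,m)&\leq (2n)^K && \mbox{for $m\geq n$}
   && \mbox{(Theorem~\ref{thm:square})},\\
 L(n,m)&\leq 5n && \mbox{for $m\geq Kn$}
   && \mbox{(Theorem~\ref{thm:upper})},\\
 L(n,m)&\geq n/2 && \mbox{for every $m$}
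   && \mbox{(Theorem~\ref{thm:lower})}.
\end{align*}
The upper bounds hold in all directions at once. They do not depend
on stiffness, on the frequencies, or on the conditioning of
eigenvectors. The bound $(2n)^K$ needs no auxiliary variables. The
bound $n/2$ also holds on a single time step of any prescribed length,
which is how the inequality is used in \cite{KZ}.

If only one linear functional of $x$ has to be estimated, then the
factor $5n$ is also attained with $O(n\log 2n)$ blocks, each of which
is a Euclidean plane. The lower bound applies to this problem too. So,
once auxiliary variables are allowed, blocks of higher dimension and
other norms can improve the worst case by at most a factor $10$.

Related block inequalities appear in \cite{St,RBS}, and they are
applied to reachable sets in \cite{AM}. Block comparison systems are
used in \cite{SZP} to obtain cheap but conservative bounds for system
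norms, and similarity to a diagonally dominant matrix is studied in
\cite{SAC}. The bound given by a single invariant ellipsoid
\cite{ANP} is known to be arbitrarily conservative \cite{VD}. For
unperturbed equations, the theorem of Kreiss \cite{Kr} gives
coordinates of controlled condition in which the off-diagonal entries
are controlled by the decay rates, with constants depending on $n$.
The nearest relative of our factor $5n$ is the theorem of Boyd and
Doyle \cite{BD}, by which the peak gain of a scalar system of order
$n$ is at most $2n+1$ times its largest frequency response. That
theorem bounds the true solutions, whereas we have to bound the
solutions of a comparison system, in which all cancellations are
lost. We know of no earlier guarantee for the block estimate that is
polynomial in $n$ and uniform in $A$, and of no lower bound that
covers all choices of blocks and norms.

In Section~\ref{sec:notion} we recall the estimate and define the
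overestimation factor. Section~\ref{sec:facts} collects the facts
which we use. The lower bounds are proved in Section~\ref{sec:lower},
the bound $5n$ in Section~\ref{sec:upper}, and the bound without
auxiliary variables in Section~\ref{sec:square}. In the last section
we discuss what remains open.

\subsection{Basic notation}

By $\mu(T)=\lim_{s\to0^+}(\|I+sT\|-1)/s$ we denote the logarithmic
norm. Inequalities between vectors are understood entry by entry.
Linear functionals are written as row vectors. We put
$H=\{z\in\mathbb{C} \:|\: \re z<0\}$. The \emph{decay rate} of an
eigenvalue $\lambda$ is $-\re\lambda$. The letter $K$ stands for
absolute constants, not always the same.

For $0<h\leq\infty$ the reachable set $R(h)$ of (\ref{eq:incl}) is
the closure of the set of all $\int_0^h e^{tA}\delta(t)\,dt$ with
$\delta(t)\in W$ measurable. It is a symmetric convex body, and for
every functional $p$
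\begin{equation}
  \max_{x\in R(h)}px=\int_0^h \max_{\delta\in W}|pe^{tA}\delta|\,dt.
  \label{eq:supp}
\end{equation}
We write $R=R(\infty)$. Observe that $e^{tA}R\subset R$ for $t\geq0$.

\subsection{Warning}

Neither of the two extreme cases has a bounded overestimation, even
in the plane and in the best coordinates. Let $0<\eta<1$.

For $A=-{\rm diag}(1,\eta)$ and $W=[-1,1]\times[-\eta,\eta]$ we have
$R=[-1,1]^2$. In every norm $\mu(A)\geq-\eta$, so the closure of the
enclosure given by the logarithmic norm contains $W/\eta$.

If $A$ has eigenvalues $-\eta\pm\iu$, then in any coordinates
$A_{12}A_{21}=A_{11}A_{22}-1-\eta^2\leq-1$. Hence the component-wise
comparison matrix has an eigenvalue at least $1-\eta$, and the
enclosure is unbounded.

\section{The block estimate, the notion of overestimation}
\label{sec:notion}

\begin{definition}
Let $c:\R^n\to\R^d$ be linear and onto. A \emph{representation of
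$(A,c)$ with $m$ blocks} consists of a direct sum $\Xi=\oplus_i\Xi_i$
of at most $m$ finite-dimensional real normed spaces and of linear
maps $V:\R^n\to\Xi$, $M:\Xi\to\Xi$, $P:\Xi\to\R^d$, such that
\begin{equation}
  Pe^{tM}V=ce^{tA}, \qquad t\geq0. \label{eq:rep}
\end{equation}
\end{definition}

Condition (\ref{eq:rep}) says that $cx=P\xi$ whenever
$x'=Ax+\delta(t)$ and $\xi'=M\xi+V\delta(t)$ with zero initial
conditions. A change of coordinates corresponds to an invertible $V$,
$M=VAV^{-1}$ and $P=cV^{-1}$.

Let $M_{ij}$ be the blocks of $M$. We set
\begin{displaymath}
  J_{ii}=\mu(M_{ii}), \qquad J_{ij}=\|M_{ij}\| \quad (i\neq j),
  \qquad C_i=\max_{\delta\in W}\|(V\delta)_i\|,
\end{displaymath}
and we denote by $|\xi|$ the vector with entries $\|\xi_i\|$. In our
setting the inequality reads as follows.

\begin{lemma} \label{lem:KZ}
{\rm \cite[Lemma 8]{KZ}} If $\xi'=M\xi+v(t)$, where $v$ is bounded
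and measurable, then
$|\xi(t)|\leq e^{tJ}|\xi(0)|+\int_0^t e^{(t-s)J}|v(s)|\,ds$.
\end{lemma}

Therefore, for every solution of (\ref{eq:incl}), the point $cx(h)$
belongs to
\begin{displaymath}
  E(h)=\{P\xi \:|\: |\xi|\leq D(h)\}, \qquad
  D(h)=\int_0^h e^{tJ}C\,dt.
\end{displaymath}
This is the set $[\Delta]$ of \cite[Section 6]{KZ}. The
time-independent enclosure is $E(\infty)=\bigcup_{h>0}E(h)$.

\begin{definition} \label{def:L}
The \emph{overestimation at time $h\in(0,\infty]$} of a
representation is $\inf\{\kappa \:|\: E(h)\subset\kappa\,cR(h)\}$.
Take the infimum of the overestimations at $h=\infty$ over all
representations of $(A,I)$ with $m$ blocks. By $L(n,m)$ we denote the
supremum of this infimum over all stable $A\in\R^{n\times n}$ and all
$W$.
\end{definition}

A representation of $(A,I)$ yields a representation of $(A,p)$ for
every functional $p\neq0$, and the overestimation does not increase.
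Hence it is enough to prove lower bounds for $d=1$. In this case let
$a_i$ be the norm of $P$ on $\Xi_i$ and let $f(t)=ae^{tJ}C$. Then
\begin{equation}
  \sup E(h)=\int_0^h f(t)\,dt, \qquad
  f(t)\geq|ce^{tA}\delta| \quad \mbox{for $t\geq0$, $\delta\in W$}.
  \label{eq:major}
\end{equation}
The inequality is Lemma~\ref{lem:KZ} with $v=0$ and $\xi(0)=V\delta$.

\section{Basic facts}
\label{sec:facts}

For $\lambda_1,\dots,\lambda_n\in H$ we define the Blaschke product
\begin{displaymath}
  B(z)=\prod_{j=1}^n\frac{z-\lambda_j}{z+\bar\lambda_j}.
\end{displaymath}
It maps $H$ onto the unit disc $n$-to-one, and $|B|=1$ on the
imaginary axis and at infinity. Its factors satisfy
\begin{equation}
  1-\left|\frac{z-\lambda}{z+\bar\lambda}\right|^2
  =\frac{4\,\re z\,\re\lambda}{|z+\bar\lambda|^2}. \label{eq:factor}
\end{equation}
The maximum principle, applied to $BF$ and to $F$, gives the next
lemma.

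\begin{lemma} \label{lem:max}
Let $F$ be a rational function vanishing at infinity, whose poles,
counted with multiplicity, are among $\lambda_1,\dots,\lambda_n$. If
$|F|\leq\Gamma$ on the imaginary axis, then $|F|\leq\Gamma/|B|$ in
$H$ and $|F|\leq\Gamma$ outside $H$.
\end{lemma}

The first part of the following lemma is a half-plane version of an
inequality of Dyn'kin \cite{Dy}.

\begin{lemma} \label{lem:level}
We have
\begin{equation}
  \iint_H\frac{(1-|B|^2)^2}{(\re z)^2}\leq8\pi n. \label{eq:dynkin}
\end{equation}
Moreover, there exists a regular value $r\in(0,0.9)$ of $|B|$, such
that
\begin{equation}
  \frac{1}{2\pi r}\int_{|B|=r}\frac{|dz|}{|\re z|}\leq4.92\,n.
  \label{eq:level}
\end{equation}
\end{lemma}
\textbf{Proof:} The function $\psi=1-|B|^2$ vanishes on the imaginary
axis and $|\nabla\psi|=2|B||B'|$. Hardy's inequality on horizontal
half-lines and the substitution $w=B(z)$ give
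\begin{displaymath}
  \iint_H\frac{\psi^2}{(\re z)^2}\leq16\iint_H|B|^2|B'|^2
  =16n\iint_{|w|<1}|w|^2=8\pi n.
\end{displaymath}
Let $\ell(r)$ be the integral in (\ref{eq:level}) and let
$I_0=\int_0^{0.9}r(1-r^2)^2dr=(1-0.19^3)/6$. By the coarea formula,
the Cauchy--Schwarz inequality and the same substitution,
\begin{displaymath}
  \int_0^{0.9}\ell(r)(1-r^2)^2dr
  =\iint_{|B|<0.9}\frac{\psi}{|\re z|}\,\psi|B'|
  \leq(8\pi n)^{1/2}(2\pi nI_0)^{1/2}.
\end{displaymath}
Hence $\ell(r)/(2\pi r)\leq2nI_0^{-1/2}<4.92\,n$ on a set of positive
measure. There are only finitely many critical values. \qed

We will also use two published results.

\begin{theorem} \label{thm:DD}
{\rm (Dmitriev and Dynkin \cite{DD}, see also \cite{Da})} Let
$N\geq2$. If a real $N\times N$ matrix has nonnegative off-diagonal
entries and zero row sums, then its eigenvalues satisfy
$|\im\lambda|\leq\cot(\pi/N)\,|\re\lambda|$.
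\end{theorem}

\begin{theorem} \label{thm:quad}
{\rm (Richter and Tchakaloff, see \cite{BT})} Given $N$ real
functions which are integrable with respect to a finite positive
measure, there is a positive measure on the same set, consisting of at
most $N$ atoms, which gives each of them the same integral.
\end{theorem}

\section{Lower bounds}
\label{sec:lower}

By (\ref{eq:major}) the estimate is the integral of a pointwise
majorant $f$ of the impulse response. We show that $f$ cannot follow
a rapid train of spikes. The use of Theorem~\ref{thm:DD} to restrict
functions of this type is familiar from the theory of phase-type
distributions \cite{OC}.

\subsection{Regularity of the comparison system}

Let ${\cal F}_m$ be the set of functions $f(t)=ae^{tJ}C$, where
$a,C\geq0$ and $J$ is any real matrix of size at most $m$ with
nonnegative off-diagonal entries. There is no bound on these entries.

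\begin{lemma} \label{lem:smooth}
Let $f\in{\cal F}_m$, $\int_0^\infty f\leq\Gamma<\infty$ and
$\theta=1/(16m^2)$. Then for $t>0$
\begin{displaymath}
  f(t)\leq\frac{\Gamma}{\theta t}, \qquad
  |f'(t)|\leq\frac{\Gamma}{(\theta t)^2}.
\end{displaymath}
\end{lemma}
\textbf{Proof:} Assume that $f\neq0$. Draw an edge $j\to i$ if
$J_{ij}>0$, and delete the indices which lie on no path from the
support of $C$ to the support of $a$. This does not change $f$. Now
$ae^J$ and $D=\int_0^\infty e^{tJ}C\,dt$ have positive entries, and
$ae^JD\leq\Gamma$. So $D$ is finite, $e^{tJ}C\to0$ and $JD=-C$. The
matrix ${\rm diag}(D)^{-1}J\,{\rm diag}(D)$ has nonpositive row sums.
We append a zero row and a column which makes all row sums zero.
Theorem~\ref{thm:DD} shows that the eigenvalues of $J$ satisfy
$|\im\lambda|\leq m|\re\lambda|$, hence $|\lambda|\leq2m|\re\lambda|$.

The Laplace transform $F(z)=a(z-J)^{-1}C$ of $f$ is bounded by
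$\Gamma$ for $\re z\geq0$. It has at most $m$ poles, all in $H$. Let
$B$ be their Blaschke product. If $\lambda$ is a pole and
$-\theta|z|\leq\re z\leq0$, then
\begin{displaymath}
  |\re\lambda|\leq|z+\bar\lambda|, \qquad
  |z|\leq|z+\bar\lambda|+|\lambda|\leq3m|z+\bar\lambda|.
\end{displaymath}
Thus (\ref{eq:factor}) is at most $12m\theta$, and
$|B(z)|^2\geq1-12m^2\theta=1/4$. By Lemma~\ref{lem:max} we have
$|F|\leq2\Gamma$ in the region $\re z\geq-\theta|z|$. We invert the
Laplace transform along the two rays which bound this region. For
$j=0,1$ we obtain
\begin{displaymath}
  |f^{(j)}(t)|\leq\frac{2\Gamma}{\pi}\int_0^\infty
  s^je^{-\theta st}ds\leq\frac{\Gamma}{(\theta t)^{j+1}}.
\end{displaymath}
\qed

On a finite time step the matrix $J$ may be unstable, so we need a
local version.

\begin{lemma} \label{lem:local}
For every $m$ and $0<\epsilon<h<\infty$ there exists $\Lambda$ with
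the following property. Every $f\in{\cal F}_m$ is a sum of nonnegative
functions $f_1$ and $f_2$, such that for $\Gamma=\int_0^hf$
\begin{displaymath}
  |f_1'|\leq\Lambda\Gamma \quad\mbox{on $[\epsilon,h]$}, \qquad
  f_2\leq\epsilon\Gamma \quad\mbox{on $[0,h-\epsilon]$}.
\end{displaymath}
\end{lemma}
\textbf{Proof:} Suppose that for some index $v$ the function
$\varphi(t)=(e^{tJ})_{vv}$ satisfies
$\int_0^\epsilon\varphi\geq m/\epsilon$. Let
$\tilde f=\tilde ae^{t\tilde J}\tilde C$ be obtained by deleting $v$,
and let $J_{\cdot v}$, $J_{v\cdot}$ be the off-diagonal parts of the
deleted column and row. By the Schur complement formula, the Laplace
transform of $g=f-\tilde f$ is
\begin{displaymath}
  \big(a_v+\tilde a(z-\tilde J)^{-1}J_{\cdot v}\big)\,
  \big((z-J)^{-1}\big)_{vv}\,
  \big(C_v+J_{v\cdot}(z-\tilde J)^{-1}\tilde C\big).
\end{displaymath}
So $g$ is the convolution of $\varphi$ with a nonnegative measure on
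$[0,\infty)$. Since $\varphi(t+s)\geq\varphi(s)\varphi(t)$, we get
$g(t+s)\geq\varphi(s)g(t)$. Integration over $s\in[0,\epsilon]$ shows
that $0\leq g(t)\leq\epsilon\Gamma/m$ for $t\leq h-\epsilon$.

We repeat such deletions as long as possible. Let $f_2$ be the sum of
the removed functions. What is left is $f_1\in{\cal F}_m$, whose
matrix, again called $J$, satisfies
$\int_0^\epsilon\tr e^{sJ}ds\leq m^2/\epsilon$. The traces are
nonnegative, so there is $s\in[\epsilon/(2m),\epsilon/m]$ with
\begin{displaymath}
  \sum_{j=1}^m\tr e^{jsJ}\leq2m^4/\epsilon^2.
\end{displaymath}
Newton's identities now bound the coefficients of the characteristic
polynomial of $e^{sJ}$, and hence its roots. Therefore the eigenvalues
of $J$ have real parts at most some $\alpha=\alpha(m,\epsilon)$.

Let $\tau=h/m$ and $\beta=(1+e^{\alpha\tau})^m$. The Cayley--Hamilton
theorem for $e^{\tau J}$ gives
$f_1(t)\leq\beta\sum_{j=1}^mf_1(t-j\tau)$ for $t\geq h$. It follows
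that $\int_0^{T+\tau}f_1\leq(1+\beta)\int_0^Tf_1$ for $T\geq h$.
Hence $\int_0^\infty e^{-\sigma t}f_1(t)\,dt\leq2\Gamma$ for some
$\sigma=\sigma(m,\epsilon,h)$. It remains to apply
Lemma~\ref{lem:smooth} to $e^{-\sigma t}f_1\in{\cal F}_m$. \qed

\subsection{The factor $n/2$ cannot be avoided}

\begin{theorem} \label{thm:lower}
Let $n,m\geq1$, $0<h\leq\infty$ and $\kappa<\lceil n/2\rceil$. There
exist a stable $A\in\R^{n\times n}$, a box $W$ and a functional $c$,
such that every representation of $(A,c)$ with $m$ blocks has
overestimation at least $\kappa$ at time $h$. In particular
$L(n,m)\geq\lceil n/2\rceil$.
\end{theorem}
\textbf{Proof:} Let $k=\lceil n/2\rceil$ and $\omega>0$. Consider the
system with a scalar input $u$
\begin{displaymath}
  x_0'=-x_0+u, \qquad x_j'=(-1+\iu j\omega)x_j+u,
  \quad j=1,\dots,k-1,
\end{displaymath}
where $x_0$ is real and the other $x_j$ are complex. Its real
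dimension is $2k-1$. For even $n$ we add a decoupled variable with
decay rate $1$. We write the system as $x'=Ax+bu$ and set
$cx=x_0+2\sum_{j=1}^{k-1}(1-j/k)\re x_j$. Then
\begin{displaymath}
  ce^{tA}b=e^{-t}\Phi(\omega t), \qquad
  \Phi(s)=\sum_{|j|<k}\left(1-\frac{|j|}{k}\right)e^{\iu js}.
\end{displaymath}
The Fej\'er kernel $\Phi$ is nonnegative, has mean $1$, and equals $k$
at the multiples of $2\pi$.

We pass to coordinates in which $b$ is the first basis vector and put
$W=[-1,1]\times[-\eta,\eta]^{n-1}$. If $\eta=\eta(\omega)>0$ is small
enough, then by (\ref{eq:supp}) and the Riemann--Lebesgue lemma
\begin{equation}
  \max cR(h)\to\int_0^he^{-t}dt \qquad
  \mbox{for $\omega\to\infty$}. \label{eq:true}
\end{equation}

Fix a finite $T\leq h$ and $0<\epsilon<T/2$, and let $\Lambda$ be
given by Lemma~\ref{lem:local} for $m,\epsilon,T$. Take any
representation, let $f$ be its function from (\ref{eq:major}), and put
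$\Gamma=\int_0^Tf\leq\sup E(h)$. Since $b\in W$, we have
$f(t)\geq ke^{-t}$ at all multiples of $\tau=2\pi/\omega$. Comparing
$f_1(t)$ with the value of $f_1$ at the next such multiple, we obtain
\begin{displaymath}
  f(t)\geq ke^{-t-\tau}-\epsilon\Gamma-\Lambda\tau\Gamma,
  \qquad t\in[\epsilon,T-\epsilon-\tau].
\end{displaymath}
For large $\omega$ integration gives
\begin{displaymath}
  \Gamma\geq\frac{k}{1+T\epsilon+T\Lambda\tau}
  \int_{\epsilon+\tau}^{T-\epsilon}e^{-t}dt.
\end{displaymath}
The right hand side does not depend on the representation. We let
$\omega\to\infty$, then $\epsilon\to0$, then $T\to h$, and compare
with (\ref{eq:true}). \qed

\subsection{At least $n$ blocks are needed}

\begin{theorem} \label{thm:few}
If $m<n$, then $L(n,m)=\infty$.
\end{theorem}
\textbf{Proof:} Let $S\geq8m$ and $b_j=S^{2j}$ for $j=1,\dots,n$. Put
$A=-{\rm diag}(b_j)$, $W=\prod_j[-b_j,b_j]$ and $c=(1,\dots,1)$. Then
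$\max cR=n$. Take a representation with $\Gamma=\sup E(\infty)<\infty$,
and let $F$ be the Laplace transform of its function $f$.

The function $F$ has at most $m$ poles. Hence for some
$b\in\{b_1,\dots,b_n\}$ there is no pole in the annulus $b/S<|z|<bS$.
Let $\epsilon=4m/S\leq1/2$. If $\epsilon b\leq|z|\leq b/\epsilon$ and
$\lambda$ is a pole, then $|z|$ and $|\lambda|$ differ by a factor of
at least $4m$. So $|z-\lambda|/|z+\bar\lambda|\geq1-1/(2m)$, and
Lemma~\ref{lem:max} gives $|F(z)|\leq2\Gamma$. From the Cauchy formula
in this annulus we get
\begin{displaymath}
  |F'(b)|\leq\frac{4\epsilon\Gamma}{(1-\epsilon)^2b}
  \leq\frac{16\epsilon\Gamma}{b}.
\end{displaymath}
On the other hand $f(t)\geq be^{-bt}$ by (\ref{eq:major}), so
$-F'(b)=\int_0^\infty tf(t)e^{-bt}dt\geq1/(4b)$. Therefore
$\Gamma\geq S/(256m)$, and $S$ can be arbitrarily large. \qed

\section{A representation with overestimation $5n$}
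\label{sec:upper}

\begin{theorem} \label{thm:upper}
For every stable $A\in\R^{n\times n}$, every $W$ and every $c$ from
$\R^n$ onto $\R^d$ there is a representation of $(A,c)$, such that
\begin{displaymath}
  E(\infty)\subset5n\,cR.
\end{displaymath}
It can be chosen with at most $Kn$ blocks. It can also be chosen with
at most $Kn\log2n$ blocks of dimension $2d$, which for $d=1$ are
Euclidean planes.
\end{theorem}

Here is the idea. We write $cx$ as a Cauchy integral of
$c(z-A)^{-1}x$ over a curve around the spectrum. Each value of the
integrand obeys a simple equation, but that equation is driven by
$cx$, and this feedback would ruin the comparison system. So we cut
the region inside the curve into small cells and use as variables the
first moments over the boundary of each cell, as in a multipole
expansion \cite{GR}. By Cauchy's theorem the feedback cancels in the
equations for these moments. It acts only through the first omitted
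moment, whose weight is exponentially small.

\subsection{Cells and nodes}

On $\mathbb{C}^d$ we use the norm $\|y\|=\max|py|$, where $p$ runs over
the real functionals with $|p|\leq1$ on $cR$. Its unit ball in $\R^d$
is $cR$, and $\|\re y\|\leq\|y\|$. Let $B$ be the Blaschke product of
the eigenvalues of $A$, and let $g(z)=c(z-A)^{-1}$. By (\ref{eq:supp})
we have $\|g(z)\delta\|\leq1$ for $\delta\in W$ and $z$ on the
imaginary axis.

We take $r$ from Lemma~\ref{lem:level} and put $\Omega=\{|B|<r\}$ and
$\gamma=\partial\Omega$. Lemma~\ref{lem:max} gives
\begin{equation}
  \|g(z)\delta\|\leq1/r, \qquad z\in\gamma,\quad\delta\in W.
  \label{eq:g}
\end{equation}
The set $\gamma\subset H$ is a compact smooth algebraic curve. In
particular it meets every line in finitely many points.

Let $\epsilon=10^{-3}$. We cut each strip $2^s\leq-\re z\leq2^{s+1}$,
$s\in\mathbb{Z}$, into squares of side $\epsilon^22^s$. The squares
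which meet $\Omega$ will be called \emph{cells}. If $a_q$ is the
center of a cell $q$ and $d_q=-\re a_q$, then
$|z-a_q|\leq\epsilon^2d_q$ on $q$. Since $|B'(z)|\leq1/|\re z|$, we
have $|B|\leq0.91$ on every cell. So every cell contributes at least a
positive absolute constant to (\ref{eq:dynkin}), and the number $N$ of
cells is at most $Kn$. We set
\begin{equation}
  \sigma_q=\frac{{\rm length}(\gamma\cap q)}{2\pi r\,d_q},
  \qquad\mbox{so that}\qquad
  \sum_q\sigma_q\leq4.92(1+\epsilon^2)n \label{eq:sigma}
\end{equation}
by (\ref{eq:level}). Let $k$ be the least integer with
$\epsilon^k(5n+N)\leq\epsilon$. Then $k\leq K\log2n$.

The boundary of $\Omega\cap q$ consists of arcs of $\gamma$ and of
segments of total length at most $4\epsilon^2d_q$. Let $\tau_q(z)$ be
its positively oriented unit tangent, extended by zero elsewhere. We
discard the corners of cells and the points at which $\gamma$ meets
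the boundary of a cell. Every remaining point of these boundaries
either lies on $\gamma$ and in one cell only, or lies on a segment
which two cells traverse in opposite directions. Thus
$\tau=\sum_q\tau_q$ is the tangent of $\gamma$ and vanishes off
$\gamma$.

We apply Theorem~\ref{thm:quad} to the arc length on the union of the
boundaries. As test functions we take $|\tau_q|$, $|\tau_q|{\bf
1}_\gamma$, and the real and imaginary parts of
\begin{displaymath}
  \tau_q(z)z^l \quad (0\leq l<k), \qquad
  \frac{\tau(z)z^l}{\det(z-A)} \quad (0\leq l<n),
\end{displaymath}
the latter being zero off $\gamma$. We obtain at most $2N+2Nk+2n$
nodes $z_j$ with weights $\alpha_j>0$. Let
\begin{displaymath}
  w_{qj}=\frac{\alpha_j\tau_q(z_j)}{2\pi\iu}, \qquad
  u_{qj}=\frac{z_j-a_q}{d_q}, \qquad
  g_j=\begin{cases} g(z_j) & \text{if $z_j\in\gamma$},\\
                    0 & \text{if $z_j\notin\gamma$}.\end{cases}
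\end{displaymath}
From now on we consider only pairs $(q,j)$ with $w_{qj}\neq0$. For
them $|u_{qj}|\leq\epsilon^2$. Cauchy's theorem in $\Omega\cap q$, the
formula $\frac{1}{2\pi\iu}\int_\gamma(z-A)^{-1}dz=I$ and the values of
the lengths give
\begin{gather}
  \sum_jw_{qj}u_{qj}^l=0 \quad\mbox{for $0\leq l<k$},
  \label{eq:moments}\\
  \sum_{q,j}w_{qj}g_j=c, \qquad
  \sum_qw_{qj}=0 \quad\mbox{if $z_j\notin\gamma$},
  \label{eq:cauchy}\\
  \sum_{z_j\in\gamma}|w_{qj}|=r\sigma_qd_q, \qquad
  \sum_j|w_{qj}|\leq(\sigma_q+1)d_q. \label{eq:mass}
\end{gather}

\subsection{The equations}

The variables are $\xi_{qj}\in\mathbb{C}^d$ and
$\zeta_{ql}\in\mathbb{C}^d$ for $0\leq l<k$. With the abbreviations
\begin{displaymath}
  y=\sum_q\zeta_{q0}, \qquad
  \zeta_{qk}=\sum_jw_{qj}u_{qj}^k\xi_{qj}
\end{displaymath}
the equations are
\begin{eqnarray}
  \xi_{qj}'&=&z_j\xi_{qj}-y+g_j\delta(t), \label{eq:xi}\\
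  \zeta_{ql}'&=&a_q\zeta_{ql}+d_q\zeta_{q,l+1}
     +\sum_jw_{qj}u_{qj}^lg_j\delta(t). \label{eq:zeta}
\end{eqnarray}
We regard this as a real linear system with the output $\re y$.

\begin{lemma}
System (\ref{eq:xi}), (\ref{eq:zeta}) satisfies (\ref{eq:rep}).
\end{lemma}
\textbf{Proof:} Let $x'=Ax+\delta(t)$ and $x(0)=0$. Define $\xi_j$ by
\begin{displaymath}
  \xi_j'=z_j\xi_j-cx+g_j\delta(t), \qquad \xi_j(0)=0,
\end{displaymath}
and put $\xi_{qj}=\xi_j$ and $\zeta_{ql}=\sum_jw_{qj}u_{qj}^l\xi_j$.
Since $g(z)A=zg(z)-c$, we have $\xi_j=g_jx$ for $z_j\in\gamma$. By
(\ref{eq:cauchy}) the other nodes cancel in $y$, and $y=cx$. So
(\ref{eq:xi}) holds. We now differentiate $\zeta_{ql}$ and use
$z_j=a_q+d_qu_{qj}$. The coefficient of $cx$ vanishes by
(\ref{eq:moments}), and we get (\ref{eq:zeta}). By uniqueness this is
the solution with zero initial condition, and its output is $cx$.
\qed

\subsection{Proof of Theorem~\ref{thm:upper}}

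First let each variable $\xi_{qj}$, $\zeta_{ql}$ be a separate block.
Every node belongs to at most two cells, so there are at most
$Kn\log2n$ blocks. We give $\zeta_{ql}$ the weight $\epsilon^{-l}$ and
$\xi_{qj}$ the weight $\epsilon^k|w_{qj}|$. Let $S_q(t)$ be the
weighted sum of those entries of $D(t)$ which belong to the cell $q$.
We estimate $S_q'$ from $D'=JD+C$.

Leave aside for a moment the term $y$ in (\ref{eq:xi}). Then different
cells are not coupled. The weighted sum of a column of $J$, divided by
the weight of that column, equals $-d_q$ for $\zeta_{q0}$ and
$-(1-\epsilon)d_q$ for the other $\zeta_{ql}$. For $\xi_{qj}$ it is at
most
\begin{displaymath}
  \re z_j+\frac{\epsilon^{1-k}d_q|w_{qj}|\epsilon^{2k}}
  {\epsilon^k|w_{qj}|}=\re z_j+\epsilon d_q\leq-(1-2\epsilon)d_q.
\end{displaymath}
By (\ref{eq:g}) and (\ref{eq:mass}) the weighted sum of the entries of
$C$ is at most $\sigma_qd_q\sum_{l=0}^k\epsilon^l$. Finally, the term
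$y$ enters with the total weight
$\epsilon^k\sum_j|w_{qj}|\leq\epsilon^k(\sigma_q+1)d_q$. Hence
\begin{equation}
  \frac{S_q'}{d_q}\leq-(1-2\epsilon)S_q+\frac{\sigma_q}{1-\epsilon}
  +\epsilon^k(\sigma_q+1)\sum_{\tilde q}S_{\tilde q},
  \qquad S_q(0)=0. \label{eq:S}
\end{equation}
Fix $t$ and let $S=\sum_q\max_{[0,t]}S_q$. From (\ref{eq:S}) we obtain
\begin{displaymath}
  (1-2\epsilon)\max_{[0,t]}S_q\leq\frac{\sigma_q}{1-\epsilon}
  +\epsilon^k(\sigma_q+1)S.
\end{displaymath}
We sum over $q$ and use (\ref{eq:sigma}) and the choice of $k$. This
gives
\begin{displaymath}
  S\leq\frac{4.92(1+\epsilon^2)n}{(1-\epsilon)(1-3\epsilon)}<5n.
\end{displaymath}
Each $\zeta_{q0}$ has weight $1$, so every point of $E(t)$ has norm at
most $S$. Thus $E(\infty)\subset5n\,cR$.

Now let all variables of a cell form one block, with the norm
\begin{displaymath}
  \sum_{l<k}\epsilon^{-l}\|\zeta_{ql}\|
  +\epsilon^k\sum_j|w_{qj}|\,\|\xi_{qj}\|.
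\end{displaymath}
There are $N\leq Kn$ blocks. By the triangle inequality, the
logarithmic norm for such a weighted sum of norms is at most the
largest of the normalized column sums found above. The term $y$ adds
an operator of norm at most $\epsilon^k(\sigma_q+1)d_q$ from each
block into the block $q$. The forcing has norm at most
$\sigma_qd_q/(1-\epsilon)$. So the entries of the new vector $D(t)$
satisfy (\ref{eq:S}), and the conclusion is the same. \qed

\subsection{One time step}

For a finite step the matrix $A$ need not be stable.

\begin{cor}
Let $A\in\R^{n\times n}$ be arbitrary and $0<h<\infty$. Assume that
$e^{hA}R(h)\subset\kappa R(h)$, where $\kappa\geq1$. Then there is a
representation of $(A,I)$ with at most $Kn$ blocks, such that
$E(h)\subset20\kappa n\,R(h)$.
\end{cor}
\textbf{Proof:} Define $\sigma$ by $e^{\sigma h}=2\kappa$. Then
$e^{h(A-\sigma I)}R(h)\subset R(h)/2$. Hence $A-\sigma I$ is stable,
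and its reachable set for infinite time is contained in
$\sum_{j\geq0}2^{-j}R(h)=2R(h)$. We apply Theorem~\ref{thm:upper} to
$A-\sigma I$ and add $\sigma I$ to $M$. This adds $\sigma I$ to $J$
and multiplies the entries of $D(h)$ by at most $2\kappa$. \qed

\section{Bounds without auxiliary variables}
\label{sec:square}

\begin{theorem} \label{thm:square}
For every stable $A\in\R^{n\times n}$ and every $W$ there is a
decomposition of $\R^n$ into subspaces with Euclidean norms, such that
the representation $M=A$, $V=P=I$ satisfies
$E(\infty)\subset(2n)^KR$. In particular $L(n,n)\leq(2n)^K$.
\end{theorem}

We group the eigenvalues by their decay rates. Neighbouring groups
cannot always be decoupled, while a triangular form over all groups
would lose a factor at every group. We will keep every second spectral
subspace and complete them orthogonally. Then the comparison system
has no chain of two couplings.

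\subsection{Contraction semigroups in finite dimension}

Let $Q=(4n)^4$. In a normed space choose a basis $v_i$ in the unit
ball with the largest determinant (an Auerbach basis). Its coordinate
functionals $p_i$ satisfy
\begin{equation}
  \max_i|p_ix|\leq\|x\|\leq\sum_i|p_ix|. \label{eq:auer}
\end{equation}
Part (a) below is a weak form of an inequality of Sch\"affer
\cite{Sc}.

\begin{lemma} \label{lem:contr}
Let $A$ be a stable operator on a normed space of dimension at most
$n$, such that $\|e^{tA}\|\leq1$ for $t\geq0$.
\begin{itemize}
\item[(a)] If all decay rates are at most $a$, then
  $\|e^{-tA}\|\leq en$ for $0\leq t\leq1/(na)$.
\item[(b)] If all decay rates are at least $b$, then
  $\|e^{tA}\|\leq e^{1-bt/(4n^2)}$ for $t\geq0$.
\item[(c)] If no decay rate lies in $(a,Qa)$, then the spectral
  projection for the decay rates at most $a$ has norm at most $7n$.
\end{itemize}
\end{lemma}
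\textbf{Proof:} (a) Let $S=e^{tA}$, so that $\det S\geq1/e$. By
Cramer's rule $p_iS^{-1}x$ is the determinant of the vectors $Sv_j$
with the $i$-th one replaced by $x$, divided by the determinant of the
vectors $Sv_j$. The choice of the basis gives
$|p_iS^{-1}x|\leq\|x\|/\det S$. Now use (\ref{eq:auer}).

(b) Let $\tau=\log(4n)/b$. The eigenvalues of $e^{\tau A}$ have
modulus at most $1/(4n)$. By the Cayley--Hamilton theorem
$\|e^{n\tau A}\|\leq(1+1/(4n))^n-1<1/e$. It remains to observe that
$n\tau\leq4n^2/b$.

(c) Let $x=u+v$, where $u$ is the projection of $x$, and let
$t=1/(na)$. By (b) we have
$\|e^{tA}v\|\leq e^{1-64n}\|v\|\leq\|v\|/(2en)$. By (a)
\begin{displaymath}
  \|u\|\leq en\|e^{tA}u\|\leq en\|x\|+\|v\|/2
  \leq(en+1/2)\|x\|+\|u\|/2.
\end{displaymath}
\qed

\subsection{Proof of Theorem~\ref{thm:square}}

We write $u\lesssim v$ if $u\leq(2n)^Kv$. In particular $Q\lesssim1$.
Let $\|\cdot\|$ be the norm with the unit ball $R$. The maps $e^{tA}$
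are contractions on $\R^n$, on its invariant subspaces, and on the
quotients by them, so Lemma~\ref{lem:contr} applies to all these
spaces. The function $\|e^{tA}\delta\|$ is nonincreasing, and for
$\delta\in W$ its integral is at most $n$ by (\ref{eq:supp}) and
(\ref{eq:auer}). Hence
\begin{equation}
  \|e^{tA}\delta\|\leq n/t, \qquad \delta\in W. \label{eq:decay}
\end{equation}

\noindent\textbf{1. The blocks.} For $s\in\mathbb{Z}$ let $X_s$ be the
real spectral subspace for the decay rates in $[Q^s,Q^{s+1})$. Put
\begin{displaymath}
  N_s=X_{s-1}\oplus X_{s+1}, \qquad Z_s=X_s\oplus N_s, \qquad
  \eta_s=Q^{s-1}/(8n^2).
\end{displaymath}
On $Z_s$ we define a Euclidean norm by
\begin{displaymath}
  \|x\|_s^2=Q^s\int_0^\infty e^{2\eta_st}\sum_i(p_ie^{tA}x)^2\,dt.
\end{displaymath}
Lemma~\ref{lem:contr}(b) gives $\|x\|_s\lesssim\|x\|$. Part (a), used
for $t\leq1/(nQ^{s+2})$, gives $\|x\|\lesssim\|x\|_s$. Moreover
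$\|e^{tA}x\|_s\leq e^{-\eta_st}\|x\|_s$, hence
\begin{equation}
  \langle Ax,x\rangle_s\leq-\eta_s\|x\|_s^2, \qquad x\in Z_s.
  \label{eq:diss}
\end{equation}
For even $s$ let $Y_s=X_s$. For odd $s$ let $Y_s$ be the orthogonal
complement of $N_s$ in $Z_s$. We equip $Y_s$ with $\|\cdot\|_s$. An odd
$Y_s$ is a graph over $X_s$ with values in even subspaces, so
$\R^n=\oplus_sY_s$. At most $n$ summands are nonzero. Let $\pi_s$ be
the corresponding projections.

\medskip
\noindent\textbf{2. The projections.} We claim that
$\|\pi_s\|\lesssim1$. Let $s$ be odd. No block other than $Y_s$ has a
spectral component in $X_s$, so $x$ and $\pi_sx$ have the same
$X_s$-component. In the quotient $\R^n/N_s$ the group $s$ is separated
from the other eigenvalues by two gaps as in
Lemma~\ref{lem:contr}(c). Its spectral projection there has norm at
most $14n$. Hence ${\rm dist}(\pi_sx,N_s)\leq14n\|x\|$. Since $\pi_sx$
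is orthogonal to $N_s$, we get $\|\pi_sx\|_s\lesssim\|x\|$.

Let $s$ be even. The vector $x-\pi_{s-1}x-\pi_{s+1}x$ lies in the
invariant subspace $\oplus_{j\neq s\pm1}X_j$, and its $X_s$-component
is $\pi_sx$. Lemma~\ref{lem:contr}(c), applied twice in this subspace,
proves the claim.

\medskip
\noindent\textbf{3. The vector $C$.} The description in part 2 shows
that $\pi_s$ vanishes on $F_s=\oplus_{j\geq s+2}X_j$. We apply
Lemma~\ref{lem:contr}(a) in $\R^n/F_s$ with $t=1/(nQ^{s+2})$. Together
with (\ref{eq:decay}) it gives ${\rm dist}(\delta,F_s)\leq en^2/t$ for
$\delta\in W$. Therefore $C_s\lesssim Q^s$.

\medskip
\noindent\textbf{4. The matrix $J$.} For even $s$ the block $Y_s$ is
invariant. For odd $s$ we have
$AY_s\subset Z_s=Y_{s-1}\oplus Y_s\oplus Y_{s+1}$, and $\pi_s$ acts on
$Z_s$ as the orthogonal projection. So $J_{ss}\leq-\eta_s$ for all $s$
by (\ref{eq:diss}), and the only off-diagonal entries which may be
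nonzero are $J_{s\pm1,s}$ with $s$ odd.

Let $s$ be odd and let $A^*$ be the adjoint of $A$ in $Z_s$. The
operator $A+A^*$ is negative definite with trace at least $-2nQ^{s+2}$,
so its norm is at most $2nQ^{s+2}$. Since $N_s$ is invariant, for
$y\in Y_s$ and $x\in N_s$ we have
$\langle Ay,x\rangle_s=\langle(A+A^*)y,x\rangle_s$. Thus the
$N_s$-component of $Ay$ has norm at most $2nQ^{s+2}\|y\|_s$ in $Z_s$.
By part 2 we obtain $J_{s\pm1,s}\lesssim Q^s$.

\medskip
\noindent\textbf{5. The enclosure.} For odd $s$ we have
$D_s(t)\leq C_s/\eta_s\lesssim1$. Consequently, for even $s$,
\begin{displaymath}
  D_s(t)\leq\frac{C_s+J_{s,s-1}\sup D_{s-1}+J_{s,s+1}\sup D_{s+1}}
  {\eta_s}\lesssim1.
\end{displaymath}
Every $x\in E(t)$ therefore satisfies
$\|x\|\leq\sum_s\|\pi_sx\|\lesssim1$. \qed

\section{Discussion}

The lower bounds concern one application of the inequality in constant
coordinates. The frequency in Theorem~\ref{thm:lower} depends on $m$
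and $h$, and the theorem does not exclude an algorithm which resolves
the oscillations by many short steps. The upper bounds are existence
results. The constants $K$ are large, and we do not propose the
constructions as numerical methods.

Three questions remain open. The first is the exact constant, which
lies between $1/2$ and $5$. The second is whether the factor $O(n)$
can be attained without auxiliary variables. The third is whether a
polynomial factor can be attained by a change of coordinates alone
when all blocks have dimension at most two.

\end{document}
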